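\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Private Release of Product and Threshold Queries\\ on Small Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Thaler, Ullman and Wan showed that marginal queries on a database
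$D\in(\bits^d)^n$ can be answered privately in time $2^{o(d)}$ when $n\gtrsim d^{0.51}$.
Their proof approximates each query by a polynomial of low weight and low degree. A marginal
is also a \emph{product} of functions of single attributes. We ask whether this fact alone
permits a subexponential algorithm, and we show that it does.

We give a differentially private algorithm that answers any list of $\poly(d)$ queries, each
a low-weight combination of bounded complex-valued products, with error $\pm0.01$ on every
query. It needs $d^{1/2+o(1)}$ records, which is nearly optimal, and runs in time
$2^{O(d/\log\log\log d)}$. The class includes marginals that tolerate any number of
mismatches, Hamming balls, and halfspaces with polynomially bounded integer coefficients.
These queries have no low-degree approximations. For real-valued products, and for
low-weight polynomials of any degree, we give an online algorithm with the same number of
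records and time $2^{O(d/\log\log d)}$ per query.

Both algorithms replace approximation by elimination in the style of Blum, Kalai and
Wasserman. The online algorithm rests on a smooth norm that elimination can evaluate. This
norm also gives a subexponential worst-case approximation algorithm for the largest absolute
value of a low-weight polynomial.
\end{abstract}

\section{Introduction}

A database $D\in(\bits^d)^n$ holds one record of $d$ binary attributes for each of $n$
people. An analyst has a set $\cQ$ of queries $q\colon\bits^d\to[0,1]$ and wants the average
$q(D)$ of each query over the records. The answers must satisfy \emph{differential
privacy}~\cite{DMNS06}. Independent noise is accurate when $n\gtrsim|\cQ|^{1/2}$. Private
multiplicative weights~\cite{HR10} needs only $n\gtrsim\sqrt d\log|\cQ|$, but takes time
$2^d$. For arbitrary queries, exponential time is unavoidable on such small databases if
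exponentially hard one-way functions exist~\cite{Ull13}.

Chandrasekaran et al.~\cite{CTUW14} found a natural exception. A \emph{marginal} asks what
fraction of the records match a given pattern on a given set of attributes. They answered
marginals in time $2^{o(d)}$ with about $d^{0.51}$ records, using polynomial approximations
to the OR function. The weight of the polynomial (the $L_1$-norm of its coefficients)
controls the number of records, and its degree controls the time.

The degree requirement confines the method. Suppose the analyst asks what fraction of the
records match the pattern in \emph{at least $r$ positions}. We call this a \emph{threshold
marginal}. Majority is a special case, and it has approximate degree
$\Omega(d)$~\cite{Pat92}. Or suppose she multiplies single-attribute tests with values
$\pm1$, where a marginal multiplies tests with values $0$ and $1$. This gives the parities,
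which have weight $1$ but admit no small set of features at all. Indeed, if a linear space
approximates every parity to within $1/2$, then each parity has a projection of squared norm
at least $3/4$ on it, so its dimension is at least $\frac34 2^d$ (cf.~\cite{KS10}).

This leads to our question. \emph{Does the subexponential running time depend on low-degree
approximation, or is it enough that the queries are built from products?}

\subsection{Our Results}

Products are enough. A \emph{product function} has the form $\prod_{k=1}^d u_k(x_k)$, where
each $u_k$ takes complex values of modulus at most $1$. A query has \emph{phase weight} $W$
if it is a linear combination of product functions whose coefficients have total modulus at
most $W$. Section~\ref{sec:prelim} says how such a query is presented. Throughout, $d$ is
sufficiently large, $W\ge1$, $\eps\in(0,1]$, $\alpha,\delta\in(0,1/2]$ and $|\cQ|\ge3$. The
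letter $C$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
For every integer $s\ge2$ there is an $(\eps,\delta)$-differentially private algorithm that
takes a database $D\in(\bits^d)^n$ and a list $\cQ$ of queries of phase weight $W$, and runs
in time $\poly(n,|\cQ|)\cdot2^{Cd/s}$. With probability at least $0.99$ it answers every
query in $\cQ$ to within $\pm\alpha$, provided that
\[
n\ \ge\ (W/\alpha)^{2^{2^{Cs}}}\cdot\frac{\sqrt{d\log(1/\delta)}\,\log^{3/2}|\cQ|}{\eps}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $L=\sqrt{\log(1/\delta)}\log^{3/2}|\cQ|/\eps$. In each of the following cases, $\cQ$ can
be answered privately with error $\pm0.01$ on every query, with probability $0.99$.
\begin{enumerate}[(a)]
\item The queries are threshold marginals, or halfspaces with integer coefficients of
magnitude $\poly(d)$, or Boolean functions of $O(1)$ such halfspaces. The time is
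$\poly(n,|\cQ|)\cdot2^{O(d/\log\log\log d)}$, and $n\ge d^{1/2+o(1)}L$ suffices.
\item The queries are halfspaces with integer coefficients of $\poly(d)$ bits. For any fixed
$\eta>0$, the time is $\poly(n,|\cQ|)\cdot2^{\eta d}$, and $n\ge d^{O_\eta(1)}L$ suffices.
\end{enumerate}
\end{corollary}

The exponent $1/2$ in (a) is optimal, even for one-way marginals~\cite{BUV14}. To our
knowledge, all earlier algorithms for threshold marginals with this accuracy and database
size take time $2^{\Omega(d)}$.

Theorem~\ref{thm:main} needs the list of queries in advance. For weight in the sense
of~\cite{CTUW14} we can handle adaptive queries, and the algorithm is faster.

\begin{theorem}\label{thm:online}
Let $a\ge1$ be an integer with $4^a\log(W/\alpha)\le\sqrt d$. There is an
$(\eps,\delta)$-differentially private online algorithm for queries that are polynomials of
weight $W$ and arbitrary degree. It runs in time $\poly(n)\cdot2^{Cd/a}$ per query. With
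probability at least $0.99$ it answers an adaptively chosen sequence $\cQ$ to within
$\pm\alpha$, provided that
\[
n\ \ge\ (W/\alpha)^{C2^a}\cdot\frac{\sqrt d\,\log|\cQ|\log(1/\delta)}{\eps}.
\]
\end{theorem}

For $W/\alpha\le2^{\sqrt{\log d}}$, the choice $a=\lfloor\frac14\log\log d\rfloor$ makes the
first factor $d^{o(1)}$ and the time $2^{O(d/\log\log d)}$. This covers all real-valued
products, all parities and all indicators of affine subspaces of $\F_2^d$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Queries & Online & Time & Database size\\
\hline
\cite{DMNS06} & arbitrary & yes & $\poly(d)$ & $\widetilde O(|\cQ|^{1/2})$\\
\cite{HR10} & arbitrary & yes & $2^{O(d)}$ & $\widetilde O(\sqrt d)$\\
\cite{CTUW14} & marginals & yes & $2^{O(d/\log^{0.99}d)}$ & $d^{1/2+o(1)}$\\
Theorem~\ref{thm:online} & real products, parities & yes & $2^{O(d/\log\log d)}$ & $d^{1/2+o(1)}$\\
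Theorem~\ref{thm:main} & products, threshold marginals & no & $2^{O(d/\log\log\log d)}$ & $d^{1/2+o(1)}$\\
\hline
\end{tabular}
\caption{Answering $\poly(d)$ queries with error $\pm0.01$ on each. Dependence on the privacy
parameters is omitted.}
\end{table}

The proof of Theorem~\ref{thm:online} also gives a result that does not involve privacy.

\begin{theorem}\label{thm:approx}
Let $\gamma\in(0,1/2]$, and let $a\ge1$ be an integer with $4^a\log(1/\gamma)\le\sqrt d$.
Given any $d$-variate polynomial $f$ of weight at most $1$, a randomized algorithm
distinguishes $\max|f|\ge\gamma$ from $\max|f|\le\gamma^{C2^a}$ in time $2^{O(d/a)}$.
\end{theorem}

A system of linear equations over $\F_2$ defines such a polynomial: its value is the fraction
of satisfied equations minus the fraction of violated ones.

\subsection{Techniques}

\paragraph{The offline algorithm.}
We reduce private release to a testing problem. Given queries $q_1,\dots,q_T$ and signs
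$\sigma_1,\dots,\sigma_T$, the test must distinguish random signs from signs for which
$\frac1T\sum_t\sigma_tq_t(x)$ is large at some point $x$. A test for sequences of length $T$
yields a private algorithm with about $\sqrt T$ records. So we need $T$ to be nearly linear
in $d$.

Elimination needs exponentially many terms. Since products are closed under multiplication,
we can create them by raising the signed sum to a high power. We then repeatedly divide each
term by a stored term that nearly agrees with it on a block of coordinates. At the end every
term varies slowly in $x$, and a large value can be detected by sampling. The terms are
highly dependent, so we must also show that random signs do not pass the test. For this we
fix the stored terms. They can modify the original term in only a few ways compared with its
entropy.

\paragraph{The online algorithm.}
The test cannot be used online, because it reads future queries. We use a potential function
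instead. Squaring a function and averaging it over a subspace is one step of elimination. It
is also one step in computing an iterated $L_p$ norm. That norm is smooth and close to the
maximum norm, which gives a small mistake bound. To evaluate it, we sparsify the polynomial
after every step, so we must control its weight. A random subspace removes most of the
non-constant weight, and the constant coefficient is bounded by the very norm being computed.

\subsection{Related Work}

\paragraph{Other Results on Private Release.}
Thaler, Ullman and Vadhan~\cite{TUV12} treat $r$-of-$k$ queries by polynomial approximation.
Their bounds are exponential when $r=k/2=\Omega(d)$. Hardt, Rothblum and
Servedio~\cite{HRS12} release parities with small average error under restricted
distributions on queries. We use the boosting method of Dwork, Rothblum and
Vadhan~\cite{DRV10} and the online framework of Gupta, Roth and Ullman~\cite{GRU12}.

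\paragraph{Relationship with Learning Parities.}
Block elimination is due to Blum, Kalai and Wasserman~\cite{BKW03}. Kalai, Mansour and
Verbin~\cite{KMV08} extended it to arbitrary distributions and labels.
Lyubashevsky~\cite{Lyu05} introduced the idea of multiplying examples to create new ones. He
obtained time $2^{O(d/\log\log d)}$ from $d^{1+\eta}$ uniformly random examples. Kothari, Lin
and Manohar~\cite{KLM26} recently matched these bounds for refuting linear systems over
$\F_2$ with an arbitrary matrix and random right-hand sides. For parities alone, such a
refutation algorithm could serve as the test in Section~\ref{sec:reduction}. We extend the
test to all products. For parities, we also handle adaptive sequences and worst-case
right-hand sides.

\paragraph{Relationship with Learning Halfspaces.}
The work closest to Section~\ref{sec:test} is by Esfandiari and Hajiaghayi~\cite{EH26}. They
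agnostically learn compositions of halfspaces in time $2^{O(d/\log\log d)}$. We follow them
in using phase weight, the expansion of a halfspace into phases, and tables of first
representatives. In their problem the examples are points and the frequency is unknown. In
ours the roles are reversed. Their sample bound at this running time is $2^{d^{1-o(1)}}$,
whereas a small database requires $d^{1+o(1)}$. Matching coordinates only approximately, with
a precision that changes from block to block, comes from algorithms for learning with
errors~\cite{AFFP14,KF15}.

\paragraph{Relationship with Online Learning.}
The conversion of a test into a predictor uses an identity of Cover~\cite{Cov65}, evaluated
by random playout as in~\cite{CS11}. Kothari and Livni~\cite{KL18} give a related reduction
from learning to refutation. The use of a smooth norm as a potential goes back to the
$p$-norm Perceptron~\cite{GLS01}.

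\medskip\noindent{\bf Organization.}
Section~\ref{sec:reduction} reduces private release to testing. Section~\ref{sec:test}
constructs the test and proves Theorem~\ref{thm:main}. Section~\ref{sec:online} proves
Theorems~\ref{thm:online} and~\ref{thm:approx}, and is independent of the two sections before
it.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We describe the algorithms in exact arithmetic; polynomially many
bits of precision suffice. Each query can be evaluated at a point in time $\poly(d)$.

\subsection{Differentially Private Sanitizers}

An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all
databases $D,D'$ that differ in one record.

\begin{fact}[\cite{DRV10}]\label{fact:comp}
An adaptive composition of $k$ algorithms, each $(\eps_0,0)$-differentially private, is
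$(\eps,\delta)$-differentially private if $\eps_0\le\eps/(4\sqrt{k\ln(1/\delta)})$.
\end{fact}

An \emph{iterative database construction} (IDC) with accuracy $\alpha$ receives queries one
at a time and predicts their answers. A prediction with error above $\alpha$ is a
\emph{mistake}. After a mistake, the IDC learns the answer to within $\alpha/2$ and updates
its state.

\begin{theorem}[{\cite{GRU12}, as stated in \cite[Theorem 3.3]{CTUW14}}]\label{thm:idc}
An IDC that makes at most $B$ mistakes yields an $(\eps,\delta)$-differentially private
online algorithm, with polynomial overhead in time. With probability $1-\beta$ it answers
$\ell$ adaptive queries to within $4\alpha$, if
$n\ge32\sqrt B\log(\ell/\beta)\log(4/\delta)/(\alpha\eps)$.
\end{theorem}

This algorithm halts after $B$ updates, so its privacy does not depend on the IDC being
correct. We may therefore use a randomized IDC and add its failure probability to $\beta$.

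\subsection{Weight and Phase Weight}

For $v\in\F_2^d$ let $\chi_v(x)=(-1)^{\langle v,x\rangle}$. As in~\cite{CTUW14}, a polynomial
$f=\sum_vc_v\chi_v$ has \emph{weight} $w(f)=\sum_v|c_v|$ and \emph{non-constant weight}
$w^*(f)=\sum_{v\ne0}|c_v|$. Note that $\|f\|_\infty\le w(f)$ and $w(fg)\le w(f)w(g)$. A
polynomial of weight $W$ is presented by a $\poly(d)$-time sampler of pairs $(\zeta,v)$ with
$\zeta\in[-1,1]$ and $f=W\cdot\E[\zeta\chi_v]$.

A real product function has weight at most $1$, because a function $c_0+c_1(-1)^{x_k}$ has
maximum absolute value $|c_0|+|c_1|$.

A query of \emph{phase weight} $W$ is presented by a $\poly(d)$-time sampler of pairs
$(\zeta,\theta)$, with $\zeta\in\mathbb C$, $|\zeta|\le1$ and $\theta\in(\R/2\pi\Z)^d$, such
that
\[
q(x)=W\cdot\E\big[\zeta e^{\ii\langle\theta,x\rangle}\big]\qquad\text{for all }x\in\bits^d.
\]
Every product function has such a sampler with $W=1$. To see this, write each value $u_k(0)$
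and $u_k(1)$ as the average of two unit complex numbers, and choose among them independently.
Phase weights add under sums and multiply under products.

\begin{fact}\label{fact:threshold}
If $c\in\Z^d$ and $1\le\|c\|_1\le M$ for an integer $M$, then the query
$\mathbf 1[\langle c,x\rangle\ge r]$ has phase weight at most $2+\log M$.
\end{fact}

\begin{proof}
The inner product lies in $\{-M,\dots,M\}$, which we identify with $\Z_{2M+1}$. By summing a
geometric series, the indicator of an interval in this group has Fourier coefficients
$|\hat I(0)|\le1$ and $|\hat I(j)|\le1/(2|j|)$ for $1\le|j|\le M$. Each character
$e^{2\pi\ii j\langle c,x\rangle/(2M+1)}$ is a product function. Split the integers $j$ into
$\{0\}$ and the sets $\{j:2^l\le|j|<2^{l+1}\}$ for $0\le l\le\lfloor\log M\rfloor$. The sampler
picks one of these $2+\lfloor\log M\rfloor$ sets uniformly, and then picks $j$ uniformly in
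it. It sets $\zeta$ to $\hat I(j)$ times the size of the set, or to $0$ if $|j|>M$.
\end{proof}

\section{From Correlation Tests to Private Data Release}\label{sec:reduction}

\begin{definition}
A \emph{$(T,\gamma)$-correlation test} for $\cQ$ is a randomized algorithm that takes
$q_1,\dots,q_T\in\cQ$ and $\sigma\in\{-1,1\}^T$. For every sequence of queries it must satisfy
two conditions.
\begin{enumerate}[(i)]
\item If $\max_x\frac1T\sum_t\sigma_tq_t(x)\ge\gamma$, it accepts with probability at least
$1-\gamma$.
\item If $\sigma$ is uniformly random, it accepts with probability at most $\gamma$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:reduction}
Let $\gamma=\alpha/1100$, and suppose that $\cQ$ has a $(T,\gamma)$-correlation test. Then an
$(\eps,\delta)$-differentially private algorithm answers all of $\cQ$ to within $\pm\alpha$
with probability $0.99$, provided that
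\[
n\ge \frac{C\sqrt{T\log(1/\delta)}\,\log^{3/2}|\cQ|}{\alpha^2\eps}.
\]
It uses $\poly(n,d,|\cQ|)$ time and calls to the test.
\end{theorem}

We first obtain small average error under any distribution on the queries.

\begin{lemma}\label{lem:base}
Let $q_1,\dots,q_T$ be independent samples from a distribution $\nu$ on $\cQ$. Let $z_t$ be
$q_t(D)$ plus independent Laplace noise of scale $\gamma$. From these data alone, with
$\poly(T,|\cQ|,1/\gamma)$ calls to the test, one can compute a random function
$f\colon\cQ\to[0,1]$ such that $\E\,\E_{q\sim\nu}|f(q)-q(D)|\le5\gamma$.
\end{lemma}

\begin{proof}
First fix the sequence of queries, and let $\Phi(\sigma)$ be the acceptance probability. The
queries take values in $[0,1]$, so condition (i) gives
\begin{equation}\label{eq:dominate}
\frac1T\sum_t\sigma_tq_t(D)\ \le\ \max_x\frac1T\sum_t\sigma_tq_t(x)\ \le\ \Phi(\sigma)+\gamma
\qquad\text{for every }\sigma .
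\end{equation}
Let $\Phi_t(\sigma_1,\dots,\sigma_t)$ be the average of $\Phi$ over the remaining signs, and put
\[
\pi_t=\frac T2\big(\Phi_t(\sigma_1,\dots,\sigma_{t-1},1)-\Phi_t(\sigma_1,\dots,\sigma_{t-1},-1)\big).
\]
Then $\Phi_t=\Phi_{t-1}+\sigma_t\pi_t/T$, and $\Phi_0\le\gamma$ by condition (ii). Together
with~\eqref{eq:dominate}, this shows that every $\sigma$ satisfies
\begin{equation}\label{eq:cover}
\frac1T\sum_t\sigma_t\big(q_t(D)-\pi_t\big)\le2\gamma .
\end{equation}

Consider the following forecaster. For $t=1,\dots,T$, it computes an estimate $\tilde\pi_t$
with $\E|\tilde\pi_t-\pi_t|\le\gamma$, using $O(T^2/\gamma^2)$ calls to the test. It then
chooses $\sigma_t$ so that $\sigma_t(z_t-\tilde\pi_t)=|z_t-\tilde\pi_t|$. We have
\[
|q_t(D)-\tilde\pi_t|\le\sigma_t\big(q_t(D)-\pi_t\big)+2|z_t-q_t(D)|+|\tilde\pi_t-\pi_t| .
\]
By~\eqref{eq:cover}, the expected error of $\tilde\pi_t$ at a uniformly random $t$ is at most
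$5\gamma$.

The estimate $\tilde\pi_t$ uses all the queries, but only the answers $z_1,\dots,z_{t-1}$. To
define $f(q)$, pick $t$ uniformly, replace $q_t$ by $q$, and run the forecaster from the start
on the new sequence. Output $\tilde\pi_t$, clipped to $[0,1]$. When $q\sim\nu$, the new
sequence again consists of independent samples from $\nu$. So the expected error is at most
$5\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We boost as in~\cite{DRV10}. Let $R=\lceil\ln|\cQ|/\gamma^2\rceil$. In round $r=1,\dots,R$,
apply Lemma~\ref{lem:base} to the distribution
\[
\nu_r(q)\propto\exp\Big(\gamma\sum_{j<r}e_j(q)\Big),\qquad e_j(q)=|f_j(q)-q(D)|,
\]
and call the result $f_r$. Output $\frac1R\sum_rf_r$.

\emph{Accuracy.} The normalizing sum starts at $|\cQ|$. In round $r$ it is multiplied by
$\E_{\nu_r}e^{\gamma e_r}\le\exp(2\gamma\,\E_{\nu_r}e_r)$. Therefore
\[
\max_q\frac1R\sum_re_r(q)\le\frac{\ln|\cQ|}{\gamma R}+\frac2R\sum_r\E_{\nu_r}e_r .
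\]
The right side has expectation at most $11\gamma=\alpha/100$. Markov's inequality gives the
claim.

\emph{Privacy.} The database is used only to draw $RT$ queries and to compute $RT$ noisy
answers. Fix the earlier outputs and the coins used to compute the $f_j$. Changing one record
changes each exponent in $\nu_r$ by at most $\gamma R/n$. So each draw is $(\eps_0,0)$-private
with $\eps_0=2\gamma R/n$. Each noisy answer is $(1/(\gamma n),0)$-private, and
$1/(\gamma n)\le\eps_0$. By Fact~\ref{fact:comp}, it suffices that
$n\ge8\gamma R\sqrt{2RT\ln(1/\delta)}/\eps$.
\end{proof}

\section{A Correlation Test for Products}\label{sec:test}

\begin{theorem}\label{thm:test}
Let $s\ge2$ be an integer and let $\gamma\le1/2$. Put
\[
a=8^s,\qquad A=2^a,\qquad\lambda=\lceil\log(W/\gamma)\rceil,\qquad T=4d\cdot2^{A^2\lambda}.
\]
Queries of phase weight $W$ have a $(T,\gamma)$-correlation test that runs in time
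$2^{O(d/s)}\poly(T)$.
\end{theorem}

Let $b=\lceil d/s\rceil$. If $b<A\lambda$, then $2^d\le T$, and the test can compute the
maximum directly. Condition (ii) then follows from Hoeffding's inequality, since
$2^de^{-\gamma^2T/2}\le\gamma$. So assume that $b\ge A\lambda$, and put
$p=\lfloor b/(A\lambda)\rfloor$. Then
\begin{equation}\label{eq:p}
b/2\le A\lambda p\le b .
\end{equation}

\subsection{The Construction}

A \emph{term} is a triple $(v,\zeta,\theta)$ with $v\in\F_2^T$, $|\zeta|\le1$ and
$\theta\in(\R/2\pi\Z)^d$. Its \emph{value} at $(\sigma,x)$ is
$\sigma^v\zeta e^{\ii\langle\theta,x\rangle}$, where $\sigma^v=\prod_{t:v_t=1}\sigma_t$.
Products and complex conjugates of terms are again terms. We define distributions
$\cP_0,\dots,\cP_a$ on terms. They depend on the queries but not on $\sigma$.

To draw from $\cP_0$, multiply $p$ independent terms of the following kind. Pick $t\in[T]$
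uniformly, let $v$ be the $t$-th unit vector, and draw $(\zeta,\theta)$ from the sampler of
$q_t$. The mean value of a term from $\cP_0$ is
\begin{equation}\label{eq:mean}
\Big(\frac1{WT}\sum_t\sigma_tq_t(x)\Big)^p .
\end{equation}

For $j\in[a]$ let $r_j=a-j+s+3$. Since
$\sum_j1/r_j\ge\ln\frac{a+s+3}{s+3}\ge s$, we can partition $[d]$ into blocks
$I_1,\dots,I_a$ with $|I_j|\le\lceil b/r_j\rceil$. Divide the circle into $2^{r_j}$ equal
arcs. The \emph{$j$-key} of a term lists the arcs that contain $\theta_k$ for $k\in I_j$. A key
has at most $b+r_j\le2b$ bits, so there are at most $4^b$ different $j$-keys.

Given $\cP_{j-1}$, build \emph{table $j$} as follows. Draw $16^b$ independent terms from
$\cP_{j-1}$, and store the first term seen with each $j$-key. With the table fixed, a draw
from $\cP_j$ starts with a fresh term $X\sim\cP_{j-1}$. If the table holds a term $Y$ with the
same $j$-key, the result is $X\overline Y$. Otherwise the result is $(0,0,0)$. Thus one draw
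from $\cP_j$ costs one draw from $\cP_0$ and $j$ lookups.

For $k\in I_j$, step $j$ brings $\theta_k$ within $2\pi2^{-r_j}$ of zero. Each later step at
most doubles this bound. So every term from $\cP_a$ satisfies
\begin{equation}\label{eq:small}
|e^{\ii\theta_k}-1|\le2\pi\,2^{a-j-r_j}\le2^{-s}\qquad\text{for all }j\text{ and all }k\in I_j.
\end{equation}

Finally, let $S\subseteq[d]$ be a random set with $\Pr[S]=2^{-s|S|}/Z$, where
$Z=(1+2^{-s})^d\le2^b$. Define
\[
c_S(\sigma)=\E_{(v,\zeta,\theta)\sim\cP_a}\Big[\sigma^v\zeta\prod_{k\in S}2^s\big(e^{\ii\theta_k}-1\big)\Big],
\qquad
\Psi(\sigma)=\E_{\text{tables},\,S}\,|c_S(\sigma)| .
\]
By~\eqref{eq:small}, the quantity in brackets has modulus at most $1$. The test will estimate
$\Psi(\sigma)$.

\subsection{Analysis}

\begin{lemma}\label{lem:complete}
If $\frac1T\sum_t\sigma_tq_t(x)\ge\gamma$ for some $x$, then $\Psi(\sigma)\ge2\cdot8^{-b}$.
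\end{lemma}

\begin{proof}
Let $m_j$ be the mean value at $(\sigma,x)$ of a term from $\cP_j$. It is a function of the
first $j$ tables. Fix the first $j-1$ tables. Under $\cP_{j-1}$, let $\omega_u$ be the
probability of the $j$-key $u$, and let $\mu_u$ be the mean value conditioned on that key. If
a term with key $u$ is stored, it has exactly this conditional distribution. Averaging over
table $j$ therefore gives
\[
\E\,m_j=\sum_u\omega_u\big(1-(1-\omega_u)^{16^b}\big)|\mu_u|^2\ \ge\ |m_{j-1}|^2-4^{-b}.
\]
Here we used Jensen's inequality, the bound $\omega(1-\omega)^N\le1/N$, and the fact that
there are at most $4^b$ keys. Averaging over all the tables, we get
$\E|m_j|\ge(\E|m_{j-1}|)^2-4^{-b}$.

Put $y_j=2^{1-(\lambda p+1)2^j}$. By~\eqref{eq:mean}, $m_0\ge2^{-\lambda p}=y_0$. Also
$y_{j-1}^2=2y_j$, and $y_j\ge2\cdot4^{-b}$ for $j\le a$, by~\eqref{eq:p} and $A\le b$.
Induction gives $\E|m_j|\ge y_j$. In particular $\E|m_a|\ge2\cdot4^{-b}$.

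Since $x\in\bits^d$, we have
$e^{\ii\langle\theta,x\rangle}=\sum_{S\subseteq\{k:x_k=1\}}\prod_{k\in S}(e^{\ii\theta_k}-1)$.
Hence $|m_a|\le\sum_S2^{-s|S|}|c_S(\sigma)|=Z\cdot\E_S|c_S(\sigma)|$. The lemma follows from
$Z\le2^b$.
\end{proof}

\begin{lemma}\label{lem:sound}
For uniformly random $\sigma$, $\E\,\Psi(\sigma)\le16^{-b}$.
\end{lemma}

\begin{proof}
Let $v_0$ be the first component of a term from $\cP_0$. It is a sum of $p$ independent
random unit vectors. We claim that for every $z\in\F_2^T$,
\begin{equation}\label{eq:walk}
\Pr[v_0=z]\le(4p/T)^{p/2}\le2^{-A^2\lambda p/2}\le2^{-Ab/4}.
\end{equation}
Consider the walk that starts at $z$ and adds the $p$ unit vectors in turn. If it ends at $0$,
then its Hamming weight never exceeds $p$, and at least $p/2$ of its steps decrease the
weight. Each such step has conditional probability at most $p/T$. There are at most $2^p$
choices for the set of decreasing steps. This proves the first inequality. The others follow
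from $p\le d$ and~\eqref{eq:p}.

Now fix the tables and $S$. In a term from $\cP_a$ with $\zeta\ne0$, the vector $v$ is $v_0$
plus one stored vector from each table. There are at most $4^{ab}$ possible sums of stored
vectors. So for every $z$,
\[
\Pr_{\cP_a}[v=z,\ \zeta\ne0]\le4^{ab}\,2^{-Ab/4}.
\]
Write $c_S(\sigma)=\sum_z\kappa_z\sigma^z$ by grouping terms according to $v$. Then
$|\kappa_z|$ is at most the probability above, and $\sum_z|\kappa_z|\le1$. By Parseval's
identity,
\[
\E_\sigma|c_S(\sigma)|\le\Big(\sum_z|\kappa_z|^2\Big)^{1/2}\le2^{(a-A/8)b}\le16^{-b},
\]
where the last step uses $a\ge64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Draw $2^{O(b)}$ independent choices of the tables and $S$. For each choice, estimate
$c_S(\sigma)$ from $2^{O(b)}$ terms. By Hoeffding's inequality, this estimates $\Psi(\sigma)$
to within $\frac12 8^{-b}$, except with probability $2^{-b}\le\gamma/2$. The time is
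$2^{O(b)}\poly(T)$. Accept if the estimate is at least $\frac32 8^{-b}$.

Lemma~\ref{lem:complete} gives condition (i). By Lemma~\ref{lem:sound} and Markov's
inequality, a random $\sigma$ has $\Psi(\sigma)\ge8^{-b}$ with probability at most
$2^{-b}\le\gamma/2$. This gives condition (ii).
\end{proof}

\subsection{Proof of the Offline Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:test} with $\gamma=\alpha/1100$. Then $\lambda=O(\log(W/\alpha))$, so
$T\le d\,(W/\alpha)^{2^{2^{O(s)}}}$. Now apply Theorem~\ref{thm:reduction}. Since $T\le n^2$,
the factor $\poly(T)$ is absorbed in $\poly(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A threshold marginal is a halfspace with coefficients in $\{-1,0,1\}$. A Boolean function of
$O(1)$ halfspaces is a sum of $O(1)$ products of these halfspaces and their complements. So in
case (a), Fact~\ref{fact:threshold} gives $W=(\log d)^{O(1)}$. Take the largest $s$ with
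$2^{2^{Cs}}\le\sqrt{\log d}$. Then $s=\Omega(\log\log\log d)$, and the first factor in the
bound on $n$ is $d^{o(1)}$. In case (b), $W=\poly(d)$, and we take
$s=\max\{2,\lceil C/\eta\rceil\}$.
\end{proof}

\section{An Online Algorithm for Low-Weight Polynomials}\label{sec:online}

Fix integers $a,\lambda\ge1$ with $4^a\lambda\le10\sqrt d$. Let $b=\lceil d/a\rceil$, and add
dummy variables so that the domain is $\F_2^m$ with $m=ab$. Put
\[
A=2^a,\quad\tau=2^{-\lambda},\quad p=\Big\lfloor\frac b{A\lambda}\Big\rfloor,\quad P=Ap,\quad
\Lambda=2^{b/p},\quad\rho=\frac\tau\Lambda,\quad T=m\,2^{(4A+2)\lambda}.
\]
We have $b/A\ge d/A^2\ge\lambda\sqrt d/10$, so $p\ge1$. It follows that
$\Lambda\le2^{2A\lambda}$, that $2\le P\le m$, and that $T\ge\Lambda^2P/\tau^2$. Moreover
$\log T=O(\lambda d^{1/4})$, so $2^{-b/A}$ is smaller than any fixed power of $1/T$.

\subsection{The Potential Function}

A \emph{flag} $\cU$ is a chain of subspaces $\{0\}=U_0\subset U_1\subset\dots\subset
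U_a=\F_2^m$ with $\dim U_j=jb$. Define
\[
(S_jF)(x)=\E_{u\in U_j}F(x+u)^2,\qquad\|f\|_\cU=\big(S_a\cdots S_1(f^p)\big)^{1/P}.
\]
The function $S_a\cdots S_1(f^p)$ is constant, so $\|f\|_\cU$ is a number. In a basis adapted
to the flag, it is the $L_{2p}$ norm over the first $b$ coordinates, followed by the $L_{4p}$
norm over the next $b$, and so on up to $L_P$. Our potential is
\[
\Gamma(f)=\Lambda\cdot\E_\cU N_\cU(f),\qquad N_\cU(f)=\big(\rho^P+\|f\|_\cU^P\big)^{1/P},
\]
where the flag is uniformly random.

\begin{lemma}\label{lem:potential}
For all $f$, and all $h$ with $\|h\|_\infty\le1$:
\begin{enumerate}[(i)]
\item $\|f\|_\infty\le\Gamma(f)\le\tau+\Lambda\|f\|_\infty$;
\item $\frac12\big(\Gamma(f+h/T)+\Gamma(f-h/T)\big)\le\Gamma(f)+\tau/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound holds because $\|f\|_\cU\le\|f\|_\infty$. If $F$ is constant on cosets of
$U_{j-1}$, then $\|S_jF\|_\infty\ge2^{-b}\|F\|_\infty^2$. Iterating gives
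$\|f\|_\cU^P\ge2^{-b(A-1)}\|f\|_\infty^P$, and hence $\|f\|_\infty\le\Lambda\|f\|_\cU$.

(ii) Let $\sigma$ be a random sign. We claim that every iterated $L_r$ norm with exponents in
$[2,P]$ satisfies
\begin{equation}\label{eq:smooth}
\big(\E_\sigma\|f+\sigma g\|^P\big)^{1/P}\le\big(\|f\|^2+P\|g\|^2\big)^{1/2}.
\end{equation}
For real numbers, this is Bonami's two-point inequality~\cite{Bon70}, which holds even with
$P-1$ in place of the factor $P$. Suppose that it holds for one norm, and add an outer $L_r$
norm. Since $r\le P$, Minkowski's inequality lets us move the $L_P$ norm over $\sigma$ inside
the $L_r$ norm. Apply~\eqref{eq:smooth} there, and then apply the triangle inequality in
$L_{r/2}$. This proves the claim.

Take $g=h/T$. By Jensen's inequality,~\eqref{eq:smooth}, and the triangle inequality in
$\ell_{P/2}$,
\[
\E_\sigma N_\cU(f+\sigma g)\le\Big(\rho^P+\big(\|f\|_\cU^2+P/T^2\big)^{P/2}\Big)^{1/P}
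\le\big(N_\cU(f)^2+P/T^2\big)^{1/2}.
\]
Since $N_\cU(f)\ge\rho$, this is at most $N_\cU(f)+P/(2\rho T^2)$. Finally,
$\Lambda P/(2\rho T^2)=\Lambda^2P/(2\tau T^2)\le\tau/T$.
\end{proof}

\subsection{Evaluating the Potential}

\begin{lemma}\label{lem:eval}
Given a sampler for a polynomial $f$ of weight $1$, one can estimate $\Gamma(f)$ to within
$\tau/T$, with probability $1-\beta$, in time $2^{O(b)}\log(1/\beta)$.
\end{lemma}

\begin{proof}
To \emph{sparsify} an explicit polynomial $H$, draw $O(m2^{10b})$ monomials with probabilities
proportional to the absolute values of their coefficients. Take their signed average and
multiply it by $w(H)$, as in~\cite{BS92}. The result $G$ uses only monomials of $H$ and has
$w(G)\le w(H)$. By Hoeffding's inequality and a union bound, except with probability $2^{-b}$,
\begin{equation}\label{eq:sparse}
\|G-H\|_\infty\le2^{-5b}w(H).
\end{equation}

One \emph{trial} runs as follows. By averaging the same number of products of $p$ samples,
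form $G_0$ with $w(G_0)\le1$. Except with probability $2^{-b}$, it satisfies
$\|G_0-f^p\|_\infty\le2^{-5b}$. Then, for $j=1,\dots,a$:
\begin{enumerate}
\item choose $U_j\supset U_{j-1}$ uniformly at random;
\item compute $H_j=S_jG_{j-1}$, by squaring $G_{j-1}$ and keeping the monomials $\chi_v$ with
$v\in U_j^\perp$;
\item sparsify $H_j$ to obtain $G_j$.
\end{enumerate}
The polynomial $G_a$ is a constant in $[0,1]$. The trial outputs $(\rho^P+G_a)^{1/P}$ and takes
time $2^{O(b)}$.

Let $M=2^{b/A}$. Given $U_{j-1}$ and $G_{j-1}$, each nonzero $v$ lies in $U_j^\perp$ with
probability at most $2^{-b}$. By Markov's inequality, except with probability $1/M$,
\begin{equation}\label{eq:hash}
w^*(H_j)\le M2^{-b}w(G_{j-1})^2 .
\end{equation}
Call the trial \emph{good} if the bound on $G_0$ holds and~\eqref{eq:sparse}
and~\eqref{eq:hash} hold at every step. This has probability $1-O(a/M)$. We now fix a good
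trial, including its whole flag.

For $j<a$ define the norm $\|F\|_{(j)}=(S_a\cdots S_{j+1}F)^{2^{j-a}}$. For a constant $F$
let $\|F\|_{(a)}=|F|$. These norms satisfy $|\E F|\le\|F\|_{(j)}\le\|F\|_\infty$ and
$\|S_jF\|_{(j)}=\|F\|_{(j-1)}^2$. Put
\[
n_j=\|G_j\|_{(j)},\qquad z_j=\|f\|_\cU^{p2^j},\qquad y_j=\max\{\rho,\|f\|_\cU\}^{p2^j}.
\]
We prove by induction that
\begin{equation}\label{eq:induct}
w(G_j)\le2^bM^{3\cdot2^j-2}\,y_j\qquad\text{and}\qquad|n_j-z_j|\le4^j2^{-b}y_j .
\end{equation}
For $j=0$, note that $y_0\ge\rho^p=2^{-\lambda p-b}\ge2^{-b}/M$. Both claims follow, since
$w(G_0)\le1$ and $|n_0-z_0|\le2^{-5b}$.

Suppose that~\eqref{eq:induct} holds for $j-1$. Then $n_{j-1}\le2y_{j-1}$. So the constant
coefficient of $H_j$ is at most $\|H_j\|_{(j)}=n_{j-1}^2\le4y_j$. Adding~\eqref{eq:hash} gives
\[
w(G_j)\le w(H_j)\le4y_j+2^bM^{3\cdot2^j-3}y_j\le2^bM^{3\cdot2^j-2}y_j\le2^{4b}y_j .
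\]
This proves the first claim. With~\eqref{eq:sparse}, it also gives
$|n_j-n_{j-1}^2|\le2^{-b}y_j$. Therefore
\[
|n_j-z_j|\le2^{-b}y_j+|n_{j-1}-z_{j-1}|\,(n_{j-1}+z_{j-1})\le(1+3\cdot4^{j-1})2^{-b}y_j\le4^j2^{-b}y_j ,
\]
which proves the second claim.

Now $n_a=G_a$, $z_a=\|f\|_\cU^P$ and $y_a\le N_\cU(f)^P$. So a good trial returns $N_\cU(f)$
with relative error at most $4^a2^{-b}$. In every trial, both the output and $N_\cU(f)$ lie in
$[0,2]$. Hence the mean output differs from $\E_\cU N_\cU(f)$ by $O(4^a2^{-b}+a/M)$, which is
less than $\tau/(2\Lambda T)$. Average $\poly(T)\log(1/\beta)$ trials and multiply by
$\Lambda$. Since $\poly(T)\le2^b$, the time is as stated.
\end{proof}

\subsection{Proof of the Online and Approximation Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Take $\lambda=\lceil\log(16W/\alpha)\rceil$. We build an IDC with accuracy $\alpha/4$. Its state
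is a polynomial $f$, initially $0$. On a query $q$, let $h=q/W$ and
\[
\pi=\frac T2\big(\Gamma(f+h/T)-\Gamma(f-h/T)\big).
\]
Use Lemma~\ref{lem:eval} to compute $\tilde\pi$ with $|\tilde\pi-\pi|\le\tau$, and predict
$W\tilde\pi$. After a mistake, the feedback reveals the sign $\sigma$ of $q(D)-W\tilde\pi$.
Replace $f$ by $f+\sigma h/T$. As long as fewer than $T$ mistakes have occurred, the
polynomials $f\pm h/T$ have samplers of weight $1$, so the lemma applies.

Suppose that all the estimates are accurate and that $T$ mistakes occur. Index the mistakes by
$t$. By Lemma~\ref{lem:potential}(ii), the $t$-th update increases $\Gamma$ by at most
$(\sigma_t\pi_t+\tau)/T$. Also $\Gamma(0)=\tau$. So the final state $f$ satisfies
\[
\frac1{WT}\sum_t\sigma_tq_t(D)\le\|f\|_\infty\le\Gamma(f)\le\frac1T\sum_t\sigma_t\tilde\pi_t+3\tau .
\]
The average error on the mistakes is then at most $3\tau W<\alpha/4$, which is a
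contradiction. Thus the IDC makes fewer than $T\le d\,(W/\alpha)^{O(2^a)}$ mistakes.

Run Lemma~\ref{lem:eval} with $\beta=1/(400|\cQ|)$, so that all the estimates are accurate with
probability $0.995$. Theorem~\ref{thm:idc}, with failure probability $0.005$, completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $\lambda=\lceil\log(4/\gamma)\rceil$, so that $\tau\le\gamma/4$ and
$\rho\ge\gamma^{C2^a}$. By Lemma~\ref{lem:potential}(i), $\Gamma(f)\ge\gamma$ in the first case
and $\Gamma(f)\le2\tau\le\gamma/2$ in the second. Lemma~\ref{lem:eval} distinguishes the two.
\end{proof}

\section{Discussion}

The separation that~\cite{CTUW14} established between marginals and arbitrary queries extends
to all low-weight combinations of products. It includes families that no subexponential set of
features can approximate.

\paragraph{Practical Considerations.}
Our results are asymptotic, and the savings in the exponent grow very slowly. For ordinary
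marginals, the algorithm of~\cite{CTUW14} is faster than either of ours.

\paragraph{Relationship with Noisy Parity.}
With $a=\Theta(\log\log d)$, Theorem~\ref{thm:approx} distinguishes $d^{1.1}$ noisy parity
examples from random examples in time $2^{O(d/\log\log d)}$. This equals the bound
of~\cite{Lyu05}. A smaller exponent at these parameters would therefore improve on that
algorithm, even for random instances.

\paragraph{Future Directions.}
We do not know how to answer \emph{adaptive} threshold marginals in time $2^{o(d)}$ on small
databases. The proof of Lemma~\ref{lem:eval} uses random subspaces, and we have no substitute
for them when coordinates are matched only approximately. It is also open whether one private
summary, computed in time $2^{o(d)}$ from $\poly(d)$ records, can answer all $2^d$ parities.
Our offline algorithm spends time on every query in its list.

\end{document}
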